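\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\td}{\mathrm{d}}
\newcommand{\OL}{\mathcal{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Capa}{\operatorname{Cap}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title{Learning the Invariant Statistics of Metastable It\^o Diffusions\\ before the First Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a trajectory of a metastable It\^o diffusion on the torus must be for a model learned from it to have the correct invariant statistics. At inverse temperature $\beta$, a transition between wells takes a time exponential in $\beta$. We prove that for analytic drifts, least-squares regression on one trajectory of length $\exp(\kappa\log^2\beta)$ suffices when $\kappa$ is large enough. The learned model reproduces the invariant density and all transition times with vanishing relative error, and the two-point statistics uniformly in the lag. This holds even when the trajectory never leaves a shrinking neighborhood of its starting point. For gradient systems we find the exact threshold value of $\kappa$, below which every estimator fails. If the trajectory follows a hyperbolic attractor of dimension greater than $d-1$, a length polynomial in $\beta$ is enough. If the hypothesis space contains bump functions, the full Arrhenius time is needed. The proofs rest on a perturbation theorem for non-reversible diffusions in which a power of $\beta$ takes the place of the mixing time.
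\end{abstract}

\section{Introduction}

A stochastic model is usually fitted to a time series so that it can be run for much longer than the series itself. In molecular dynamics and climate science, the quantities sought from the long run are the weights of metastable states and the rates of the transitions among them. A record that contains many transitions gives these quantities by counting. A learned model is most valuable when the record contains none. Whether it can then be trusted is a current concern in applications \cite{sun}.

Zhang, Harlim and Li \cite{ZHL} studied the invariant statistics of learned It\^o diffusions. Using the perturbation theory of Markov chains \cite{RS}, they bounded the errors of one-point and two-point statistics linearly by the error in the coefficients. Two features of their theory exclude the situation above. The training data are drawn from the invariant measure, and the constants contain the mixing time, which is of order $e^{\beta\Delta}$ for a barrier of height $\Delta$ at inverse temperature $\beta$. They singled out the lack of data in the tails as an obstacle, and concluded that consistency should be expected only where data are available. The classical theory of drift estimation \cite{kutoyants,NR} has the same limitation, since it lets the observation time grow at a fixed noise level. More recently, Adams and Mukherjee \cite{AM} studied Bayesian inference within one metastable region, and Zou, Lie and Marzouk \cite{ZLM} bounded errors of path-space observables of learned diffusions through a change of measure.

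Learning without mixing is possible in other settings, such as linear systems \cite{simchowitz} and discrete graphical models \cite{JLMV}. It is also well known that analytic functions can be extrapolated from inexact data, with a loss governed by potential theory \cite{DT,trefethen}. See \cite{DKTZ} for a statistical use of this idea. These results do not say how much data is needed for the long-time statistics of an unknown nonlinear diffusion. If an error in the drift really were amplified by the mixing time, an exponentially long record would still be required.

Our goal is to determine the required length $T$ of the record. We first show, in Section~\ref{sec:per}, that this amplification never occurs. For arbitrary drifts, reversible or not, the invariant density and the transition times change by a \emph{relative} amount of at most a power of $\beta$ times the error in the drift. A similar bound holds for two-point statistics at all lags. The bound on the density is a counterpart for diffusions of O'Cinneide's theorem on finite Markov chains \cite{ocinneide,TVW}. We then obtain three regimes.

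\begin{center}
\begin{tabular}{llll}
Hypothesis space & Data lie near & Length of the record & \\ \hline
analytic & an attractor of dimension $>d-1$ & $\beta^{O(1)}$ & Theorem~\ref{thm:chaos}\\
analytic & the bottom of one well & $\exp(\Theta(\log^2\beta))$ & Theorems~\ref{thm:upper}--\ref{thm:rate}\\
contains bumps & the bottom of one well & at least $e^{\beta(\Delta-o(1))}$ & Proposition~\ref{prop:bump}
\end{tabular}
\end{center}

The middle line is our main result. Its upper bound holds for every analytic drift and every initial condition. For gradient systems the threshold is exactly
\[
\log T=(1+o(1))\,\frac{\log^2\beta}{\gamma_*},\qquad \gamma_*=2\sum_{n\ge0}\log\coth\frac{(2n+1)\pi^2}{4\rho},
\]
where $\rho$ is the half-width of the strip of analyticity. Ordinary least squares attains it.

The paper is organized as follows. Section~\ref{sec:review} collects the existing results that we use. Section~\ref{sec:per} contains the perturbation bounds. Section~\ref{sec:learn} treats least-squares learning and the matching lower bounds, and Section~\ref{sec:chaos} treats data on a chaotic attractor. Section~\ref{sec:summary} gives a summary and open questions. Two lemmas are proved in the appendices.

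\section{Existing theory on metastable diffusions and analytic functions}\label{sec:review}

Throughout, $\TT^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, $\|\cdot\|_\infty$ is the supremum over $\TT^d$, and $\beta\ge2$. Positive constants $C,c$ may change from line to line. They never depend on $\beta$ or $T$. Limits are taken as $\beta\to\infty$.

\subsection{The It\^o diffusion and its invariant statistics}

We consider
\begin{equation}\label{eq:sde}
\td X=b(X)\,\td t+\sqrt{2/\beta}\,\td W,\qquad \OL=\beta^{-1}\nabla^2+b\cdot\nabla,
\end{equation}
on $\TT^d$, where $\nabla^2$ is the Laplacian. All drifts are smooth and satisfy $\|b\|_{C^1}\le K_0$ for a fixed $K_0$. Let $\varphi_t$ be the flow of $b$, let $P_t=e^{t\OL}$, and let $\mu$ be the invariant density. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $D(f)=\beta^{-1}\|\nabla f\|_\mu^2$.

The one-point and two-point statistics are $\mu(f)=\int f\mu\,\td x$ and $k_{f,g}(t)=\mu(gP_tf)$. To describe transitions, let $A_0,A_1$ be disjoint closed domains with smooth boundaries. The committor $q$ equals $0$ on $A_0$ and $1$ on $A_1$, and solves $\OL q=0$ elsewhere. The long-run number of transitions from $A_0$ to $A_1$ per unit time is $D(q)$ \cite{EV,LN}. Hence
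\[
\tau=\tau(A_0,A_1):=\mu(A_0)/D(q)
\]
is the mean time spent in $A_0$ per transition. We call it the \emph{transition time}.

A hat marks the same objects for a second drift $\hat b$. We measure the error of the invariant statistics by
\begin{equation}\label{eq:err}
\Err(\hat b,b):=\Big\|\log\frac{\hat\mu}{\mu}\Big\|_\infty+\sup_{A_0,A_1}\Big|\log\frac{\hat\tau}{\tau}\Big|+\sup_{t\ge0}\ \sup_{\|f\|_\mu,\|g\|_\mu\le1}|\hat k_{f,g}(t)-k_{f,g}(t)|.
\end{equation}
If $\Err$ is small, then the invariant probability of every set, however rarely visited, has a small relative error.

\subsection{Small-noise estimates}

The next three lemmas are standard.

\begin{lem}\label{lem:local}
The following hold with constants depending only on $d$, $K_0$ and, in (iii), $R$.
\begin{enumerate}[i.]
\item If $\beta^{-1}\nabla^2v-\operatorname{div}(bv)=F$, then $|\nabla v(x)|\le C\sup_{|y-x|\le1/\beta}(\beta|v(y)|+|F(y)|)$.
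\item $|\nabla\mu|\le C\beta\mu$.
\item If $t\in[1,2]$ and $|y-\varphi_t(x)|\le R\beta^{-1/2}$, then the transition density satisfies $p_t(x,y)\ge c\beta^{d/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
After the dilation $x\mapsto\beta x$, the operator in (i) is $\beta$ times the Laplacian plus lower-order terms with bounded coefficients. The interior $W^{2,p}$ estimate and Harnack's inequality \cite[Theorems 9.11 and 8.20]{GT} give (i) and (ii). For (iii), the process $Y=\sqrt\beta\,(X-\varphi_t(x))$ starts at $0$, has noise $\sqrt2\,\td W$, and has drift bounded by $C|Y|$. Kill it at $|Y|=2R$ and apply Aronson's interior lower bound for the Green function \cite{aronson}.
\end{proof}

\begin{lem}\label{lem:tv}
Let two drifts differ by at most $h$ on an open set $O$, and start both processes at the same point of $O$. Suppose that the first process leaves $O$ by time $T$ with probability $p$. Then the total variation distance between their laws on $[0,T]$ is at most $p+h\sqrt{\beta T}$.
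\end{lem}

\begin{proof}
By Girsanov's theorem, the paths stopped on leaving $O$ have relative entropy at most $\beta Th^2/4$. Apply Pinsker's inequality and couple the stopped paths.
\end{proof}

\begin{lem}\label{lem:confine}
Let $b=-\nabla V$, and let $X(0)=x_0$ be a nondegenerate local minimum of $V$. If $\log T=O(\log^2\beta)$, then $\sup_{t\le T}|X(t)-x_0|<\beta^{-1/2}\log^2\beta$ with probability tending to one.
\end{lem}

\begin{proof}
Near $x_0$ we have $(x-x_0)\cdot\nabla V\ge\lambda|x-x_0|^2$ for some $\lambda>0$. There, $F=\exp(\lambda\beta|x-x_0|^2/4)$ satisfies $\OL F\le(\lambda d/2-\lambda^2\beta|x-x_0|^2/4)F\le C$. By Dynkin's formula, the exit probability is at most $(1+CT)\exp(-\frac\lambda4\log^4\beta)$.
\end{proof}

When $b=-\nabla V$, we have $\mu\propto e^{-\beta V}$ and $\tau=\tau[V]=I(V)/\Capa(V)$, where
\[
I(V)=\int_{A_0}e^{-\beta V}\td x,\qquad \Capa(V)=\min\Big\{\beta^{-1}\int|\nabla h|^2e^{-\beta V}\td x:\ h|_{A_0}=0,\ h|_{A_1}=1\Big\}.
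\]
Our results on one specified transition use the usual double-well setting.

\begin{assu}\label{assu:well}
The smooth potential $V$ has nondegenerate local minima $x_0,x_1$ and a nondegenerate critical point $z$ of index one. The set $\{V\le V(z)\}$ is connected and contains no other critical point. The sets $A_0,A_1\subset\{V<V(z)\}$ are small balls centered at $x_0,x_1$. We put $\Delta=V(z)-V(x_0)$.
\end{assu}

\begin{prop}[Eyring--Kramers formula]\label{prop:EK}
Let Assumption~\ref{assu:well} hold, and let $\lambda_-$ be the negative eigenvalue of $\operatorname{Hess}V(z)$. Then
\[
I(V)\sim\frac{(2\pi/\beta)^{d/2}e^{-\beta V(x_0)}}{\sqrt{\det\operatorname{Hess}V(x_0)}},\qquad
\Capa(V)\sim\frac{|\lambda_-|}{2\pi}\,\frac{(2\pi/\beta)^{d/2}e^{-\beta V(z)}}{\sqrt{|\det\operatorname{Hess}V(z)|}}.
\]
\end{prop}

The first formula is Laplace's method. The second is Theorem 3.1 of \cite{BEGK}. It is stated there in Euclidean space, and its proof, which takes place in a neighborhood of $\{V\le V(z)\}$, is the same on the torus. We apply it only to potentials that do not depend on $\beta$.

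\subsection{Analytic functions on the torus}

Fix $\rho>0$ and let
\[
\Omega=\{\zeta\in\mathbb{C}^d/(2\pi\mathbb{Z})^d:\ |\operatorname{Im}\zeta_j|<\rho\text{ for all }j\},\qquad\|f\|_\Omega=\sup_\Omega|f|.
\]
The cosine maps the strip $|\operatorname{Im}\zeta|<\rho$ onto the interior of an ellipse with foci $\pm1$. Let $\psi$ be the conformal map from this region to the unit disc with $\psi(1)=0$ and $\psi'(1)<0$, and put $S(\zeta)=\psi(\cos\zeta)$. Then $|S|<1$ and $S'$ is bounded on the strip. The function $S$ is even, has a double zero at $0$, and increases on $[0,\pi]$. Define
\begin{equation}\label{eq:green}
\gamma(x):=-\tfrac12\log S(x)=\sum_{n\in\mathbb{Z}}\log\coth\frac{\pi|x-2\pi n|}{4\rho},\qquad G(x):=\min_{1\le j\le d}\gamma(x_j),\qquad\gamma_*:=\gamma(\pi)=\min G.
\end{equation}
The two expressions for $\gamma$ agree because each is the Green function of the periodic strip with pole at $0$. We need the following form of the Schwarz lemma.

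\begin{lem}\label{lem:schwarz}
If $f$ is holomorphic on $\Omega$ and vanishes to order at least $K$ at $0$, then $|f(x)|\le2^d\|f\|_\Omega\,e^{-KG(x)}$ on $\TT^d$.
\end{lem}

\begin{proof}
Write $f$ as the sum of $2^d$ functions $f_\sigma$, each even or odd in every variable. Each is bounded by $\|f\|_\Omega$ and vanishes to order at least $K$. Since $f_\sigma^2$ is even in every variable, $f_\sigma^2=F(S(\zeta_1),\dots,S(\zeta_d))$ with $F$ holomorphic on the unit polydisc and $F(s)=O(|s|^K)$. The Schwarz lemma on complex lines through $0$ gives $|F(s)|\le\|f\|_\Omega^2\max_j|s_j|^K$.
\end{proof}

We regard a compact set $\Lambda\subset\TT^d$ as a subset of $\mathbb{C}^d$ through $w_j=e^{i\zeta_j}$. It is \emph{pluripolar} if some plurisubharmonic function, not identically $-\infty$, equals $-\infty$ on it. The following dichotomy is classical \cite[Chapters 4 and 5]{klimek}.

\begin{prop}\label{prop:polar}
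\begin{enumerate}[i.]
\item If $\Lambda$ is not pluripolar, there is $\alpha>0$ such that $\|f\|_\infty\le(\sup_\Lambda|f|)^\alpha$ for all holomorphic $f$ with $\|f\|_\Omega\le1$.
\item If $\Lambda$ is pluripolar, then for every $Q>0$ there is a polynomial $P(w)$ of some degree $n\ge1$ with $\max_{\TT^d}|P|=1$ and $\max_\Lambda|P|<e^{-Qn}$.
\end{enumerate}
\end{prop}

\section{Error bounds of the invariant statistics without the mixing time}\label{sec:per}

In this section $b$ and $\hat b$ are arbitrary smooth drifts with $C^1$ norms at most $K_0$. We assume nothing about their flows, and constants depend only on $d$ and $K_0$. We divide $\TT^d$ into $\lceil2\pi\beta\rceil^d\le C\beta^d$ equal cubes, called cells. By Lemma~\ref{lem:local}(ii), $\mu$ varies by a bounded factor on a cell and its neighbors.

\subsection{One-point statistics}

The idea is that each cell contributes a bounded amount to the linear response of $\log\mu(f)$, whatever its invariant mass. The tool is the truncation method of Boccardo and Gallou\"et \cite{BG}, in the following form.

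\begin{lem}\label{lem:trunc}
Let $Q$ be a cube of side $\ell$ and $u\in H^1(Q)$. If $\int_{Q\cap\{s<u<s'\}}|\nabla u|^2\le a(s'-s)$ for all $s<s'$, then $\int_Q|\nabla u|\le Ca\ell$.
\end{lem}

The proof is in Appendix~\ref{app:trunc}.

\begin{theo}\label{thm:one}
We have
\[
\Big\|\log\frac{\hat\mu}{\mu}\Big\|_\infty\le C\sum_{\text{cells }Q}\sup_Q|\hat b-b|\le C\beta^d\|\hat b-b\|_\infty.
\]
\end{theo}

\begin{proof}
Let $f>0$ be smooth and let $-\OL u=f-\mu(f)$. Given $s<s'$, choose $\Phi$ with $\Phi''=\mathbf{1}_{(s,s')}$ and $0\le\Phi'\le s'-s$. The identity $\mu(\OL\Phi(u))=0$ reads
\[
\beta^{-1}\int_{\{s<u<s'\}}|\nabla u|^2\mu=\mu\big(\Phi'(u)(f-\mu(f))\big)\le(s'-s)\mu(f).
\]
On a cell $Q$, Lemma~\ref{lem:trunc} therefore applies with $a=\beta\mu(f)/\min_Q\mu$ and $\ell\le1/\beta$. Since $\max_Q\mu\le C\min_Q\mu$, we get
\begin{equation}\label{eq:cell}
\int_Q|\nabla u|\,\mu\le C\mu(f).
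\end{equation}

Now put $w=\hat b-b$. For $\theta\in[0,1]$, let $\OL_\theta,\mu_\theta,u_\theta$ correspond to the drift $b+\theta w$. Since $\mu_{\theta'}(\OL_{\theta'}u_\theta)=0$,
\[
\mu_{\theta'}(f)-\mu_\theta(f)=(\theta'-\theta)\,\mu_{\theta'}(w\cdot\nabla u_\theta).
\]
Thus $\mu_\theta$ is weakly continuous in $\theta$, and $\frac{\td}{\td\theta}\mu_\theta(f)=\mu_\theta(w\cdot\nabla u_\theta)$. By \eqref{eq:cell} for the drift $b+\theta w$,
\[
\Big|\frac{\td}{\td\theta}\log\mu_\theta(f)\Big|\le C\sum_Q\sup_Q|w|.
\]
Integrate in $\theta$ and let $f$ concentrate at a point.
\end{proof}

\subsection{Transition times and two-point statistics}

The stationary current $J=\mu b-\beta^{-1}\nabla\mu$ is divergence free, and $|J|\le C\mu$. The bilinear form of the generator is
\begin{equation}\label{eq:form}
\EE(f,g):=-\mu(g\OL f)=\beta^{-1}\int\nabla f\cdot\nabla g\,\mu-\int g\,J\cdot\nabla f.
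\end{equation}
It extends to $H^1(\TT^d)$. Bounding the last term through the Poincar\'e inequality for $\mu$ would cost an exponential factor. The next lemma avoids this.

\begin{lem}\label{lem:sector}
If $F$ is a smooth divergence-free field with $|F|\le\mu$, then
\[
\Big|\int g\,F\cdot\nabla f\Big|\le C\beta^dD(f)^{1/2}D(g)^{1/2},\qquad f,g\in H^1(\TT^d).
\]
\end{lem}

The proof, in Appendix~\ref{app:sector}, adapts the cycle decomposition used to establish sector conditions for random walks \cite{mathieu}.

\begin{theo}\label{thm:two}
\begin{enumerate}[i.]
\item Let $\epsilon=\|\hat b-b\|_{C^1}$. If $\beta^{2d}\epsilon\le c$, then $\Err(\hat b,b)\le C\beta^{5d}\epsilon$.
\item If $b=-\nabla V$, $\hat b=-\nabla\hat V$ and $\beta\|\hat V-V\|_\infty\le c$, then $\Err(\hat b,b)\le C\beta\|\hat V-V\|_\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{Step 1: comparison of the forms.} We claim that
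\begin{equation}\label{eq:compare}
|\hat\mu-\mu|\le\delta\mu,\qquad|\EE(f,g)|\le\Gamma\sqrt{D(f)D(g)},\qquad|(\hat\EE-\EE)(f,g)|\le\Gamma\delta\sqrt{D(f)D(g)},
\end{equation}
and that the middle inequality also holds with hats. Here $(\Gamma,\delta)=(C\beta^d,C\beta^d\epsilon)$ in case (i), and $(\Gamma,\delta)=(1,C\beta\|\hat V-V\|_\infty)$ in case (ii). In both cases we may assume that $\Gamma\ge1$ and that $\Gamma\delta$ is small.

In case (ii) the claim follows from the Gibbs formula, because $J=\hat J=0$. In case (i), the first inequality follows from Theorem~\ref{thm:one} and the second from Lemma~\ref{lem:sector}. The difference $v=\hat\mu-\mu$ solves
\[
\beta^{-1}\nabla^2v-\operatorname{div}(bv)=\operatorname{div}((\hat b-b)\hat\mu),
\]
and the right side is at most $C\beta\epsilon\mu$ in modulus. Lemma~\ref{lem:local}(i) gives $|\nabla v|\le C\beta\delta\mu$, so $|\hat J-J|\le C\delta\mu$. Lemma~\ref{lem:sector}, applied to $\hat J-J$, gives the third inequality.

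\emph{Step 2: transition times.} The function $e=\hat q-q$ vanishes on $A_0\cup A_1$, so $\EE(q,e)=\hat\EE(\hat q,e)=0$. Hence
\[
\hat D(e)=\hat\EE(e,e)=(\EE-\hat\EE)(q,e)\le\Gamma\delta\sqrt{D(q)D(e)}.
\]
Since $|\hat D-D|\le\delta D$, we get $D(e)^{1/2}\le2\Gamma\delta D(q)^{1/2}$. It follows that $|\log(\hat\tau/\tau)|\le C\Gamma\delta$.

\emph{Step 3: two-point statistics.} We now use complex-valued functions. The number $\EE(u,\bar u)$ has real part $D(u)$ and modulus at most $C\Gamma D(u)$. So there is $\phi=c/\Gamma$ such that $|\arg\EE(u,\bar u)|\le\pi/2-2\phi$. For $\lambda\ne0$ with $|\arg\lambda|\le\pi/2+\phi$, this gives
\begin{equation}\label{eq:coercive}
\big|\lambda\|u\|_\mu^2+\EE(u,\bar u)\big|\ge c\,\Gamma^{-1}[u]^2,\qquad[u]^2:=|\lambda|\|u\|_\mu^2+D(u).
\end{equation}
The same holds with hats on the left side. In particular, both generators, which have compact resolvents, have no spectrum in this sector.

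Let $u=(\lambda-\OL)^{-1}f$ and $e=(\lambda-\hat\OL)^{-1}f-u$. Testing the equation for $u$ against $\bar u$ gives $[u]\le C\Gamma|\lambda|^{-1/2}\|f\|_\mu$. Subtracting the weak forms of the two equations gives
\[
\lambda\hat\mu(|e|^2)+\hat\EE(e,\bar e)=(\hat\mu-\mu)\big((f-\lambda u)\bar e\big)+(\EE-\hat\EE)(u,\bar e).
\]
By \eqref{eq:compare}, the right side is at most $C\Gamma^2\delta|\lambda|^{-1/2}\|f\|_\mu[e]$ in modulus. By \eqref{eq:coercive}, $\|e\|_\mu\le C\Gamma^3\delta|\lambda|^{-1}\|f\|_\mu$.

Write $P_t=(2\pi i)^{-1}\int e^{\lambda t}(\lambda-\OL)^{-1}\td\lambda$, and likewise for $\hat P_t$. We take the contour formed by the rays $\arg\lambda=\pm(\pi/2+\phi)$, $|\lambda|\ge1/t$, and the arc of radius $1/t$ that joins them through the right half-plane. Along it, $\int|e^{\lambda t}|\,|\td\lambda|/|\lambda|\le C\Gamma$ for every $t>0$. Therefore
\[
\sup_{t\ge0}\|\hat P_t-P_t\|_{L^2(\mu)\to L^2(\mu)}\le C\Gamma^4\delta.
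\]
Together with $|\hat\mu-\mu|\le\delta\mu$, this bounds the last term of \eqref{eq:err} by $C\Gamma^4\delta$. Both assertions follow.
\end{proof}

\section{Learning with analytic hypothesis spaces}\label{sec:learn}

By Section~\ref{sec:per}, it is enough to learn the drift to an accuracy polynomial in $1/\beta$. This accuracy is needed on the whole torus, while the data may occupy a tiny part of it.

\subsection{Hypothesis spaces and the generalization error}

Fix $M>0$. Let $\mathcal{A}$ be the set of real functions on $\TT^d$ that have a holomorphic extension with $\|f\|_\Omega\le M$. We consider the convex hypothesis spaces
\[
\HH=\{(b_1,\dots,b_d):b_j\in\mathcal{A}\},\qquad\HH_\nabla=\{-\nabla V:V\in\mathcal{A}\}.
\]
Let $H$ be either of them and suppose that $b\in H$. We observe one path $\{X(t)\}_{0\le t\le T}$ of \eqref{eq:sde} and define
\begin{equation}\label{eq:ls}
\hat b\in\operatorname*{arg\,min}_{h\in H}\ \int_0^T|h(X)|^2\td t-2\int_0^Th(X)\cdot\td X.
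\end{equation}
This is the continuous-time form of the regression in \cite{ZHL}. It does not use $\beta$ or any information about the wells. The stochastic integral is defined for all $h$ at once by its Fourier series, and it is almost surely a bounded linear functional on the Sobolev space $W^{d,2}(\TT^d)$. The set $H$ is compact in that space, so a measurable minimizer exists.

Since the process is far from equilibrium, we measure the generalization error against the short-time laws along the path. For $1\le\ell\le T$ and a deterministic function $h$, put
\[
R_h(x)=\mathbb{E}^x\int_0^\ell|h(X(t))|^2\td t.
\]
The next bound follows the martingale approach of \cite{simchowitz,ZT}.

\begin{prop}\label{prop:gen}
Let $T\ge2$. For every $b\in H$ and every initial condition, with probability at least $1-C/T$,
\[
\sum_{n=0}^{\lfloor T/\ell\rfloor-1}R_h(X(n\ell))\le C\ell\log^{d+1}T\qquad\text{at }h=\hat b-b.
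\]
\end{prop}

\begin{proof}
Call the sum $\Sigma(h)$. Put $Q(h)=\int_0^T|h(X)|^2\td t$ and $Z(h)=\sqrt{2/\beta}\int_0^Th(X)\cdot\td W$. Minimality gives $Q(\hat b-b)\le2Z(\hat b-b)$.

Fourier coefficients in $H$ decay exponentially. Truncating at frequency $C\log T$ and rounding gives a $T^{-2}$-net $\mathcal{N}$ of $H-b$ in $W^{d,2}$ with $\log|\mathcal{N}|\le C\log^{d+1}T$.

Fix $h\in\mathcal{N}$. The quadratic variation of $Z(h)$ is at most $Q(h)$, so $\mathbb{E}\,e^{Z(h)/2-Q(h)/8}\le1$. The integral of $|h(X)|^2$ over a block of length $\ell$ lies in $[0,a]$, with $a=C\ell$. Using $e^{-u}\le1-u/2$ on $[0,1]$ and conditioning block by block, we get $\mathbb{E}\,e^{(\Sigma(h)/2-Q(h))/a}\le1$. Put $s=\log(T|\mathcal{N}|)$. With probability at least $1-2/T$, all $h\in\mathcal{N}$ then satisfy
\[
Z(h)\le Q(h)/4+2s,\qquad\Sigma(h)\le2Q(h)+2as.
\]
The norm of $Z$ as a functional on $W^{d,2}$ has second moment at most $CT$. It is therefore at most $T$ with probability at least $1-C/T$. On these events, replacing $\hat b-b$ by a nearest $h\in\mathcal{N}$ changes $Q$, $Z$ and $\Sigma$ by at most $C$. Thus $Q(h)\le Q(h)/2+4s+C$, and the result follows.
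\end{proof}

\subsection{The extrapolation error}

A function that is of size $r^K$ on a small ball of radius $r$ behaves almost as if it vanished to order $K$ at the center.

\begin{lem}\label{lem:extra}
For every $\theta\in(0,1)$ there is $r_0>0$ with the following property. Let $r\le r_0$, $K\ge1$, and let $f$ be holomorphic with $\|f\|_\Omega\le1$. If the mean of $|f|^2$ over the real ball of radius $r$ about $y\in\TT^d$ is at most $r^{2K}$, then
\[
|f(x)|\le2^{d+1}e^{-\theta KG(x-y)}+r^{(1-\theta)K/2},\qquad x\in\TT^d.
\]
\end{lem}

\begin{proof}
Take $y=0$ and use the local coordinates $\xi_j=\sin\zeta_j$. Then $f=\sum_\alpha c_\alpha\xi^\alpha$ near $0$, with $|c_\alpha|\le C^{|\alpha|}$. Let $p$ be the sum of the terms with $|\alpha|<K$. The real cube $\max_j|\xi_j|\le cr$ lies in the ball, and $|f-p|\le(Cr)^K$ on it. So the root mean square of $p$ on the cube is at most $(Cr)^K$.

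The coefficients of a polynomial of degree less than $K$ are bounded by $C^K$ times its $L^2([-1,1]^d)$ norm, as one sees by expanding in Legendre polynomials. After rescaling, $|c_\alpha|\le C^Kr^{K-|\alpha|}$ for $|\alpha|<K$. The trigonometric polynomial $p_\theta=\sum_{|\alpha|<\theta K}c_\alpha\xi^\alpha$ therefore satisfies
\[
\|p_\theta\|_\Omega\le C^Kr^{(1-\theta)K}\le r^{(1-\theta)K/2}
\]
if $r_0$ is small. The function $f-p_\theta$ is bounded by $2$ on $\Omega$ and vanishes to order at least $\theta K$. Apply Lemma~\ref{lem:schwarz} to it.
\end{proof}

\begin{theo}\label{thm:upper}
Let $\kappa,\eta>0$ and $T=\exp(\kappa\log^2\beta)$. For all large $\beta$, uniformly in $b\in H$ and in the initial condition, the estimator \eqref{eq:ls} satisfies
\[
\|\hat b-b\|_{C^1}\le\beta^{-\kappa\gamma_*+\eta}
\]
with probability at least $1-C/T$. Consequently:
\begin{enumerate}[i.]
\item If $H=\HH_\nabla$, then $\|\log(\hat\mu/\mu)\|_\infty\le C\beta^{1-\kappa\gamma_*+\eta}$ on this event, and $\Err(\hat b,b)\to0$ in probability when $\kappa>1/\gamma_*$.
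\item If $H=\HH$, then $\|\log(\hat\mu/\mu)\|_\infty\to0$ in probability when $\kappa>d/\gamma_*$, and $\Err(\hat b,b)\to0$ in probability when $\kappa>5d/\gamma_*$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $r=\beta^{-1/2}$, and let $\langle\cdot\rangle_y$ denote the mean over the ball of radius $r$ about $y$. Take $\ell=2$. Lemma~\ref{lem:local}(iii) gives $R_h(x)\ge c\int_1^2\langle|h|^2\rangle_{\varphi_t(x)}\td t$. On the event of Proposition~\ref{prop:gen}, there are thus $n<T/2$ and $t\in[1,2]$ such that
\begin{equation}\label{eq:y}
\langle|\hat b-b|^2\rangle_y\le CT^{-1}\log^{d+1}T,\qquad y=\varphi_t(X(2n)).
\end{equation}

If $H=\HH$, let $f$ be any component of $(\hat b-b)/(2M)$. If $H=\HH_\nabla$, let $f=(\hat V-V-\langle\hat V-V\rangle_y)/(4M)$ and use the Poincar\'e inequality on the ball. Fix $\theta\in(0,1)$. In either case $\|f\|_\Omega\le1$ and, for large $\beta$,
\[
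\langle|f|^2\rangle_y\le T^{-\theta}=r^{2K},\qquad K=\theta\kappa\log\beta.
\]
Lemma~\ref{lem:extra} gives
\begin{equation}\label{eq:pointwise}
|f(x)|\le2^{d+1}\beta^{-\theta^2\kappa G(x-y)}+e^{-c\log^2\beta},\qquad x\in\TT^d.
\end{equation}
By Cauchy's estimates, $f$ is bounded in every $C^k(\TT^d)$, so interpolation gives $\|f\|_{C^2}\le C\|f\|_\infty^\theta$. Since $G\ge\gamma_*$, the first assertion follows on taking $\theta$ close to $1$.

In case (i), normalize the potentials so that $\|\hat V-V\|_\infty\le C\|\hat b-b\|_\infty$, and use the Gibbs formula and Theorem~\ref{thm:two}(ii). In case (ii), use Theorems~\ref{thm:one} and \ref{thm:two}(i).
\end{proof}

\subsection{The matching lower bound}

An estimator is any measurable function of the observed path. It may depend on $\beta$ and on the hypothesis space.

\begin{theo}\label{thm:lower}
Let $V_0\in\mathcal{A}$ with $\|V_0\|_\Omega<M$, and let $X(0)=x_0$ be a nondegenerate local minimum of $V_0$. Let $\kappa,\eta>0$ and $T=\exp(\kappa\log^2\beta)$. There are potentials $V_1\in\mathcal{A}$, depending on $\beta$, with $\|V_1-V_0\|_\Omega+\|\nabla(V_1-V_0)\|_\Omega\to0$, such that every estimator $\tilde\mu$ satisfies
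\[
\max_{i=0,1}\ \mathbb{P}_{V_i}\Big(\Big\|\log\frac{\tilde\mu}{\mu_{V_i}}\Big\|_\infty\ge\beta^{1-\kappa\gamma_*-\eta}\Big)\ge\frac12-o(1).
\]
\end{theo}

Thus the exponent in Theorem~\ref{thm:upper}(i) is optimal for every $\kappa$, and $1/\gamma_*$ is the exact threshold in $\HH_\nabla$. If $V_0$ is a small trigonometric polynomial, both drifts also belong to $\HH$. So the order $\log^2\beta$ is optimal in $\HH$ as well.

\begin{proof}
Fix $\kappa'>\kappa$ and a coordinate $j$. Define
\begin{equation}\label{eq:hidden}
m=\lceil\tfrac12\kappa'\log\beta\rceil,\qquad f(x)=m^{-2}S(x_j-x_{0,j})^m,\qquad V_1=V_0+f.
\end{equation}
Both $f$ and $\nabla f$ tend to zero uniformly on $\Omega$. Let $R=\beta^{-1/2}\log^2\beta$. On the ball of radius $R$ about $x_0$ we have $|\nabla f|\le(CR)^{2m-1}$, and
\[
\log\big((CR)^{2m-1}\sqrt{\beta T}\big)=-\tfrac12(\kappa'-\kappa)\log^2\beta+O(\log\beta\,\log\log\beta)\to-\infty.
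\]
By Lemmas~\ref{lem:tv} and \ref{lem:confine}, the two path laws are at total variation distance $o(1)$.

On the other hand, $f(x_0)=0$ and $\max f=m^{-2}e^{-2m\gamma_*}=\beta^{-\kappa'\gamma_*+o(1)}$. Hence
\[
\|\log(\mu_{V_1}/\mu_{V_0})\|_\infty\ge\tfrac12\beta\max f>2\beta^{1-\kappa\gamma_*-\eta}
\]
if $\kappa'$ is close to $\kappa$ and $\beta$ is large. The two events on which $\tilde\mu$ has error less than $\beta^{1-\kappa\gamma_*-\eta}$ are then disjoint. Their probabilities under the respective laws sum to at most $1+o(1)$.
\end{proof}

\subsection{Predicting one transition}

The transition time out of the observed well has its own threshold. Apart from $\rho$, it depends only on the position of the saddle relative to the well. The height of the barrier plays no role.

\begin{lem}\label{lem:saddle}
Let $V$ satisfy Assumption~\ref{assu:well}. Let $f=f_\beta$ be smooth, with $\beta f\to0$ uniformly on a fixed neighborhood of $x_0$.
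\begin{enumerate}[i.]
\item If $\|f\|_\infty\to0$ and $\beta f\to0$ uniformly on a fixed neighborhood of $z$, then $\tau[V+f]/\tau[V]\to1$.
\item If $f\ge0$ and $\beta f\to\infty$ uniformly on a fixed neighborhood of $z$, then $\tau[V+f]/\tau[V]\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $O$ be the union of the two neighborhoods, taken small. Choose a smooth $\chi\ge0$ that vanishes near $x_0$ and $z$ and is a positive constant outside $O$. If $\chi$ is small in $C^2$, then $V\pm\chi$ satisfy Assumption~\ref{assu:well} with the same critical points $x_0,x_1,z$. By Proposition~\ref{prop:EK}, $I(V\pm\chi)\sim I(V)$ and $\Capa(V\pm\chi)\sim\Capa(V)$. Now $|f|\le\chi+o(1/\beta)$ everywhere, and both $I$ and $\Capa$ are monotone in the potential. This proves (i).

(ii) Let $O$ be the neighborhood of $z$ alone, taken small, and choose $\chi$ in the same way, vanishing near $z$. Let $\nu$ be the probability measure proportional to $|\nabla q|^2e^{-\beta V}\td x$, where $q$ is the committor of $V$. Using $q$ as a trial function gives $\Capa(V+h)\le\nu(e^{-\beta h})\Capa(V)$ for every $h$. With $h=\chi$, the relation $\Capa(V+\chi)\sim\Capa(V)$ forces $\nu(O)\to1$. With $h=f$, we then get $\Capa(V+f)/\Capa(V)\to0$. Finally, $I(V+f)\sim I(V)$ by Laplace's method.
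\end{proof}

\begin{theo}\label{thm:rate}
Let $V\in\mathcal{A}$ satisfy Assumption~\ref{assu:well} and $\|V\|_\Omega<M$. Let $X(0)=x_0$ and $T=\exp(\kappa\log^2\beta)$.
\begin{enumerate}[i.]
\item If $\kappa>1/G(z-x_0)$, then the model learned by \eqref{eq:ls} in $\HH_\nabla$ satisfies $\hat\tau/\tau\to1$ in probability.
\item If $\kappa<1/G(z-x_0)$, then there are $V_1\in\mathcal{A}$ with $\|V_1-V\|_\Omega\to0$ and $\tau[V_1]/\tau[V]\to\infty$, whose path laws are at total variation distance $o(1)$ from that of $V$. Hence no estimator is within a bounded factor of the transition time with probability tending to one under both.
\end{enumerate}
\end{theo}

\begin{proof}
(i) By Lemma~\ref{lem:confine}, the point $y$ in \eqref{eq:y} tends to $x_0$ in probability. The function $G$ is continuous with values in $(0,\infty]$, and $G(0)=\infty$. Choose $\theta$ with $\theta^2\kappa G(z-x_0)>1$. Then \eqref{eq:pointwise} shows that, with probability tending to one, $\hat V-V-\langle\hat V-V\rangle_y$ is $O(\beta^{-1-c})$ on a fixed neighborhood of $\{x_0,z\}$ and $O(\beta^{-c})$ everywhere. Apply Lemma~\ref{lem:saddle}(i).

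(ii) Use \eqref{eq:hidden} with $\kappa<\kappa'<1/G(z-x_0)$ and with $j$ such that $\gamma(z_j-x_{0,j})=G(z-x_0)$. The path laws are close, as before. We have $f\ge0$, $f\le\beta^{-2}$ on a fixed neighborhood of $x_0$, and $f\ge\beta^{-1+c}$ on a fixed neighborhood of $z$. Apply Lemma~\ref{lem:saddle}(ii).
\end{proof}

\subsection{Remarks on the hypothesis space}

In Theorem~\ref{thm:rate}(i) the data stay within $\beta^{-1/2}\log^2\beta$ of one point, and they determine a time of order $e^{\beta\Delta}$ together with its prefactor. Smoothness alone cannot give such a result.

\begin{prop}\label{prop:bump}
Let $V$ satisfy Assumption~\ref{assu:well}, let $X(0)=x_0$, and let $T\le e^{\beta(\Delta-\eta)}$ with $0<\eta<\Delta$. Let $\chi\ge0$ be smooth and supported in $\{V>V(z)-\eta/2\}$, with $\chi(z)>0$. Then the path laws of $V$ and $V+\chi$ are at total variation distance $o(1)$, while $\tau[V+\chi]/\tau[V]\to\infty$.
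\end{prop}

\begin{proof}
The exit time from $\{V<V(z)-\eta/2\}$ is $e^{\beta(\Delta-\eta/2+o(1))}$ in probability \cite[Chapter 4]{FW}. Apply Lemma~\ref{lem:tv} with $h=0$, and Lemma~\ref{lem:saddle}(ii).
\end{proof}

This applies to any ball about $V$ in a H\"older space, a Sobolev space or a non-analytic Gevrey class. For such hypothesis spaces, the conclusion of \cite{ZHL} about regions without data is correct.

Theorem~\ref{thm:upper} also holds when the data come from the Euler--Maruyama chain with a fixed step, which is the regression model of \cite{ZHL}. One replaces integrals by sums in Proposition~\ref{prop:gen}, and Lemma~\ref{lem:local}(iii) by the Gaussian one-step density. In either setting the result is asymptotic and requires $b\in H$. A narrow strip is costly, since $1/\gamma_*\sim\frac14e^{\pi^2/(2\rho)}$ as $\rho\to0$.

\section{Learning from a chaotic attractor}\label{sec:chaos}

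One factor $\log\beta$ in the threshold comes from the accuracy required. The other comes from the small radius of the region that the data explore. The second factor disappears when the noiseless dynamics explores a sufficiently rich set.

\begin{assu}\label{assu:chain}
The flow $\varphi_t$ has a compact, asymptotically stable invariant set $\Lambda$. There are a neighborhood $U$ of $\Lambda$ and a constant $C_0$ such that, for all small $r$, any $x\in U$ and $y\in\Lambda$ are joined by a chain $x=y_0,\dots,y_m=y$ with
\[
1\le m\le C_0\log(1/r),\qquad|y_{i+1}-\varphi_{t_i}(y_i)|\le r,\qquad t_i\in[1,2].
\]
\end{assu}

\begin{theo}\label{thm:chaos}
Let $b\in\HH$ satisfy $\max_j\|b_j\|_\Omega<M$ and Assumption~\ref{assu:chain}. Let $X(0)\in\Lambda$ and $T=\beta^p$.
\begin{enumerate}[i.]
\item If $\Lambda$ is not pluripolar, and in particular if its Hausdorff dimension exceeds $d-1$, then the estimator \eqref{eq:ls} in $\HH$ satisfies $\Err(\hat b,b)\to0$ in probability for all large $p$.
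\item If $\Lambda$ is pluripolar, then for every $p$ there are drifts $b'\in\HH$ with $\|b'-b\|_\infty=\beta^{-1/2}$ whose path laws are at total variation distance $o(1)$ from that of $b$.
\end{enumerate}
\end{theo}

\begin{proof}
By asymptotic stability, the path stays in any given neighborhood of $\Lambda$ for a time $e^{c\beta}$ with probability tending to one \cite{FW}.

(i) Take $r=\beta^{-1/2}$ and $\ell=C_0\log\beta$. By Lemma~\ref{lem:local}(iii), the process moves from the $r$-ball about $y_i$ to the $r$-ball about $y_{i+1}$ in time $t_i$ with density at least $cr^{-d}$. This remains true if $t_i$ is changed by at most $r$ within $[1,2]$. Following a chain and integrating over the duration of its last step, we obtain
\[
R_h(x)\ge c^mr\,\langle|h|^2\rangle_y\ge\beta^{-C}\langle|h|^2\rangle_y,\qquad x\in U,\ y\in\Lambda.
\]
Let $h=\hat b-b$. With probability tending to one, Proposition~\ref{prop:gen} gives $\langle|h|^2\rangle_y\le\beta^CT^{-1/2}$ for all $y\in\Lambda$. Since $h$ is bounded in $C^1$, we have $|h(y)|^{d+2}\le C\langle|h|^2\rangle_y$. Proposition~\ref{prop:polar}(i) and interpolation now give $\|h\|_{C^1}\le C\beta^{C-cp}$, with $C,c$ independent of $p$. Apply Theorem~\ref{thm:two}(i).

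It remains to check the dimension criterion. Lift $\Lambda$ to a bounded subset of $\mathbb{R}^d$ and suppose that its dimension exceeds $d-1$. By the slicing theorem \cite[Chapter 10]{mattila}, a family of parallel lines of positive measure meets it in sets of positive dimension. Such sets are not polar in the corresponding complex lines. A plurisubharmonic function on $\mathbb{C}^d$ that equals $-\infty$ on $\Lambda$ therefore equals $-\infty$ on a subset of $\mathbb{R}^d$ of positive measure, and hence everywhere. Pluripolarity is a local property by Josefson's theorem \cite{klimek}, so $\Lambda$ is not pluripolar.

(ii) Take $P$ and $n$ from Proposition~\ref{prop:polar}(ii). The real trigonometric polynomial $F(x)=|P(e^{ix_1},\dots,e^{ix_d})|^2$ has maximum $1$ and satisfies $\|F\|_\Omega\le e^{2\rho n}$. It is less than $e^{-2Qn}$ on a neighborhood $O$ of $\Lambda$. Put
\[
b'=b+\beta^{-1/2}F^m\,(1,0,\dots,0),\qquad m=\lfloor\log\beta/(8\rho n)\rfloor.
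\]
Then $\|b'-b\|_\Omega\le\beta^{-1/4}$, and $|b'-b|\le C\beta^{-Q/(4\rho)}$ on $O$. Choose $Q>2\rho(p+1)$ and apply Lemma~\ref{lem:tv}.
\end{proof}

\begin{example}
Every transitive uniformly hyperbolic attractor satisfies Assumption~\ref{assu:chain}. An orbit from $U$ comes within $r/2$ of some $x'\in\Lambda$ in time $O(\log(1/r))$. By transitivity and the local product structure, an orbit segment of bounded duration joins the local strong unstable manifold of $\varphi_s(x')$ to the local strong stable manifold of $\varphi_{-s}(y)$. For $s=C\log(1/r)$, its continuation passes within $r/2$ of $x'$ and later of $y$. This gives the chain.

When $d=3$, such an attractor has dimension greater than $2$ unless it is an equilibrium or a periodic orbit, by the dimension formula of \cite{PS}. A record of polynomial length on a hyperbolic strange attractor in three dimensions therefore determines the weights of all other metastable states and the transition times among them.
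\end{example}

\section{Summary}\label{sec:summary}

We studied how much data a learned It\^o diffusion needs in order to have the correct invariant statistics at low noise. The sensitivity of these statistics to the drift is polynomial in $\beta$, however slowly the process mixes. The cost of learning is therefore the cost of extrapolating the drift. For analytic drifts it is at most $\exp(O(\log^2\beta))$. For gradient systems we found the exact constant in the exponent, both for the statistics as a whole and for a single transition time. The cost is polynomial on attractors that satisfy Assumption~\ref{assu:chain} and are not pluripolar, and it is at least the Arrhenius time when local modifications of the drift are allowed.

Several questions remain open. For non-gradient drifts we determined the order of $\log T$ but not its constant. For the invariant density this constant lies between $1/\gamma_*$ and $d/\gamma_*$, and closing the gap calls for the best power of $\beta$ in Theorem~\ref{thm:one} among analytic drifts. Theorem~\ref{thm:chaos}(ii) concerns the drift, and we have not proved the corresponding lower bound for the statistics on a general pluripolar attractor. We also assumed a compact state space and known isotropic noise. Degenerate noise, unbounded domains and exact samples of the diffusion at a fixed interval need further arguments.

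\appendix

\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

On the unit cube, the function $v(y)=\ell^{d-2}a^{-1}u(\ell y)$ satisfies the hypothesis with $a=1$, and $\int_Q|\nabla u|=a\ell\int|\nabla v|$. It suffices to show that $\int|\nabla v|\le C$.

Subtract a median from $v$, and let $v_k$ be its truncation at the levels $\pm k$. Then $v_k$ has median zero and $\|\nabla v_k\|_{L^2}^2\le2k$. The Sobolev--Poincar\'e inequality gives $\|v_k\|_{L^p}\le Ck^{1/2}$ for some $p>2$ depending on $d$. Hence $|\{|v|\ge k\}|\le Ck^{-p/2}$. Since $\nabla v=0$ almost everywhere on each level set, the Cauchy--Schwarz inequality gives
\[
\int|\nabla v|\le\int_{\{|v|<1\}}|\nabla v|+\sum_{j\ge0}\int_{\{2^j<|v|<2^{j+1}\}}|\nabla v|\le\sqrt2+C\sum_{j\ge0}2^{j/2}\,2^{-jp/4}\le C.
\]

\section{Proof of Lemma~\ref{lem:sector}}\label{app:sector}

Put $a(f,g)=\int g\,F\cdot\nabla f$. This form is antisymmetric, because $\operatorname{div}F=0$. We must show that $|a(f,g)|\le C\beta^{d-1}\|\nabla f\|_\mu\|\nabla g\|_\mu$.

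Let $x_1,\dots,x_N$ be the vertices of the cells, so that $N\le C\beta^d$. Let $\chi_i$ be the corresponding multilinear hat functions, which sum to one. Write $i\sim j$ if the supports of $\chi_i$ and $\chi_j$ overlap. Let $f_i$ be the Lebesgue mean of $f$ on the support of $\chi_i$, and put $\Pi f=\sum_if_i\chi_i$. Since $\mu$ varies by a bounded factor at the scale of a cell, the unweighted Poincar\'e inequality at that scale gives
\begin{equation}\label{eq:poincare}
\beta^2\|f-\Pi f\|_\mu^2+\|\nabla\Pi f\|_\mu^2+\beta^{2-d}\sum_{i\sim j}\mu(x_i)(f_i-f_j)^2\le C\|\nabla f\|_\mu^2.
\end{equation}
By antisymmetry,
\[
a(f,g)=a(f,g-\Pi g)-a(\Pi g,f-\Pi f)+a(\Pi f,\Pi g).
\]
By \eqref{eq:poincare} and $|F|\le\mu$, the first two terms are at most $C\beta^{-1}\|\nabla f\|_\mu\|\nabla g\|_\mu$ in modulus.

The third term is $\sum_{i,j}F_{ij}g_if_j$, where $F_{ij}=\int\chi_iF\cdot\nabla\chi_j$. These numbers vanish unless $i\sim j$, and
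\[
F_{ij}=-F_{ji},\qquad\sum_jF_{ij}=0,\qquad|F_{ij}|\le C\beta^{1-d}\mu(x_i).
\]
Their positive parts thus form a flow with equal inflow and outflow at each vertex. Removing one cycle at a time, we write $F_{ij}^+=\sum_\sigma w_\sigma\mathbf{1}\{(i,j)\in\sigma\}$, where $w_\sigma>0$ and each $\sigma$ is a simple directed cycle. Then
\[
a(\Pi f,\Pi g)=\sum_\sigma w_\sigma\sum_{(i,j)\in\sigma}(g_if_j-g_jf_i)=\sum_\sigma w_\sigma\sum_{(i,j)\in\sigma}(g_i+g_j)(f_j-f_i).
\]
The last inner sum is unchanged when we subtract from $g$ its value at a vertex of $\sigma$. Since $\sigma$ has at most $N$ edges, its modulus is at most
\[
2\sum_{(i,j)\in\sigma}|g_j-g_i|\sum_{(i,j)\in\sigma}|f_j-f_i|\le2N\Big(\sum_{(i,j)\in\sigma}(g_j-g_i)^2\Big)^{1/2}\Big(\sum_{(i,j)\in\sigma}(f_j-f_i)^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality over the cycles and \eqref{eq:poincare} now give
\[
|a(\Pi f,\Pi g)|\le2N\Big(\sum_{i,j}F_{ij}^+(g_j-g_i)^2\Big)^{1/2}\Big(\sum_{i,j}F_{ij}^+(f_j-f_i)^2\Big)^{1/2}\le CN\beta^{-1}\|\nabla f\|_\mu\|\nabla g\|_\mu,
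\]
which is the required bound.

\end{document}
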